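# Open-Loop versus Closed-Loop Competition for Liquidity: Sharp Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical agents who start from zero positions and trade on a common signal under linear temporary price impact, as in Micheli, Muhle-Karbe and Neuman (2023). Price impact and inventory costs may be bounded random processes on a finite horizon, or may switch between finitely many regimes on an infinite horizon. We prove that an agent's value in the symmetric affine closed-loop equilibrium given by dynamic programming lies between $\pi^2/(22+\log N)^2$ and $4/3$ times her open-loop value. Both bounds are sharp as $N\to\infty$, including the constant $\pi^2$. With constant coefficients and an infinite horizon, feedback always raises the value. With a terminal inventory penalty it can lower the value for every $N\ge2$, and by a factor that is unbounded in $N$, although the relative $L^2$ distance between the equilibrium trading rates is at most $N^{-1/2}$.

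**Mathematics Subject Classification:** 49N10, 91A15, 91G10, 93E20

**JEL Classification:** C73, G11

**Keywords:** price impact, closed-loop Nash equilibrium, price of information, Hardy inequality

## 1 Introduction

Investors who act on the same signal also compete for the same liquidity. Models of this competition usually work with *open-loop* equilibria, in which each agent takes the others' trades as given. These can be computed even when the market parameters are random (Drapeau et al., 2020; Evangelista and Thamsten, 2020). In a *closed-loop* equilibrium, each agent also anticipates how the others respond to her position. Such equilibria go back at least to Carlin et al. (2007) and are harder to analyze. It is therefore useful to know how much is lost by ignoring the responses.

Micheli, Muhle-Karbe and Neuman (2023), henceforth MMN, address this question in a multi-agent version of the model of Gârleanu and Pedersen (2016). For constant coefficients and small price impact, they construct a linear closed-loop equilibrium. Their expansions and numerical results indicate that its value exceeds the open-loop value, that the excess is modest, and that the ratio of the two values tends to one in the many-player limit. Their parameters are averages over the liquidity regimes estimated by Collin-Dufresne et al. (2020).

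This paper determines how far these conclusions extend. We keep the agents identical and initially flat, but allow any square-integrable signal and randomly varying costs. For the symmetric affine closed-loop equilibrium given by dynamic programming, we prove
$$
\frac{\pi^2}{(22+\log N)^2}\;\le\;\frac{J^{\rm CL}}{J^{\rm OL}}\;\le\;\frac43-\frac1{N+3}.
$$
Both sides are asymptotically optimal. Feedback thus never adds more than a third to the agents' value, but it can remove almost all of it. The worst case already occurs in a deterministic market with constant price impact and a terminal inventory penalty, for signals that depend on $N$. The logarithm arises because feedback drives an agent's objective to the critical case of Hardy's inequality.

The ratio above is a *price of information* in the sense of Başar and Zhu (2011). They bound the corresponding cost ratio between $1/\sqrt2$ and $\sqrt2$ for large populations, in constant-coefficient games with a single scalar state. Cirant et al. (2025) and Jackson and Mészáros (2025) estimate the distance between open- and closed-loop equilibria in monotone games with idiosyncratic noise and weak interactions. Their constants depend on the data. Fiechtner and Blanchet (2026) prove global existence and mean-field convergence for a finite-horizon closed-loop trading game with transient impact and constant cost parameters. Existence is only a preliminary step here. To our knowledge, no earlier work gives sharp welfare comparisons for this game that are uniform over costs and signals.

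Three classical devices enter the proofs: the completion of squares behind Kalman's (1964) return-difference identity, the Riccati substitution for Hardy-type inequalities (cf. Hardy et al., 1952), and the testing of equilibrium conditions used in price-of-anarchy bounds (e.g., Correa et al., 2008). The new ingredients are two estimates on the rivals' response, Lemmas 6.2 and 6.3, whose constants depend only on $N$.

Section 2 describes the game, and Section 3 states the bounds. Section 4 presents the markets in which they are approached, and Section 5 explains the constants informally. The proofs are in Section 6, with routine arguments in the appendix.

## 2 Model

### 2.1 Financial Market

We work on a filtered probability space satisfying the usual conditions. A *market* consists of a horizon $T$, a discount rate $\rho$, a price impact process $\lambda$, an inventory cost process $\gamma\ge0$ and a terminal penalty $\Gamma\ge0$. It is of one of two types.

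- **(F)** $T<\infty$ and $\rho\ge0$. The processes $\lambda>0$, $1/\lambda$ and $\gamma$ are bounded and progressively measurable, and $\Gamma$ is bounded and $\mathcal F_T$-measurable.
- **(R)** $T=\infty$ and $\rho>0$. The processes $\lambda>0$ and $\gamma$ are functions of a time-homogeneous finite-state Markov chain with respect to the filtration. All terminal terms are omitted.

Write $\mathbb I[F]=\mathbb E\int_0^Te^{-\rho t}F_t\,dt$, and let $\mathcal A_\rho$ be the space of progressively measurable $u$ with $\mathbb I[u^2]<\infty$. The *signal*, that is, the expected return of the risky asset, is any nonzero $\mu\in\mathcal A_\rho$. We set
$$
\langle u,w\rangle=\mathbb I[\lambda uw],\qquad \langle x,z\rangle_\gamma=\mathbb I[\gamma xz]+\mathbb E[e^{-\rho T}\Gamma x_Tz_T],
$$
and denote the associated (semi)norms by $\|\cdot\|$ and $\|\cdot\|_\gamma$.

### 2.2 Agents

There are $N\ge2$ agents, and we put $n=N-1$. Agent $i$ starts from $\varphi^i_0=0$ and chooses a trading rate $\dot\varphi^i\in\mathcal A_\rho$ to maximize
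$$
J^i=\mathbb I[\mu\varphi^i]-\tfrac12\|\varphi^i\|_\gamma^2-\Big\langle\dot\varphi^i,\sum_{j=1}^N\dot\varphi^j\Big\rangle. \tag{2.1}
$$
MMN treat case (R) with one regime and an Ornstein–Uhlenbeck signal.

### 2.3 Nash Equilibrium

In an *open-loop equilibrium*, each $\dot\varphi^i$ maximizes (2.1) with the other processes $\dot\varphi^j$ held fixed. In a *closed-loop equilibrium*, the others' feedback rules are held fixed instead. As in MMN, these rules are symmetric and affine:
$$
\dot\varphi^i_t=\alpha_t-M_t\bar\varphi_t-K_t(\varphi^i_t-\bar\varphi_t),\qquad \bar\varphi=\frac1N\sum_j\varphi^j. \tag{2.2}
$$
A deviating agent may use any rate in $\mathcal A_\rho$. The equilibrium is *subgame perfect* if it remains an equilibrium from every time $t$ and all square-integrable $\mathcal F_t$-measurable positions.

For bounded processes $Y$ and $F$, write $\mathcal DY=F$ if $e^{-\rho t}Y_t+\int_0^te^{-\rho s}F_s\,ds$ is a càdlàg martingale. Write $\mathcal DY\ge F$ if it is a càdlàg supermartingale. Dynamic programming leads to the Riccati system
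$$
\begin{aligned}
\mathcal Dp&=\frac{\gamma+2b(p+q)}{N+1}-2Kp,\\
\mathcal Dq&=2nbp-2(M+b)q,\\
\mathcal Dr&=M(2p+q)-(M+b)r,
\end{aligned}\tag{2.3}
$$
where
$$
b=p/\lambda,\qquad M=(p+q+r)/\lambda,\qquad K=M+Nb.
$$
In case (F), the terminal condition is $(p,q,r)_T=(\Gamma/(N+1),0,0)$.

**Proposition 2.1.** *Fix a market and a signal.*

*(i) There is a unique open-loop equilibrium. All agents hold the same position $\varphi^{\rm OL}$ and obtain a value $J^{\rm OL}>0$.*

*(ii) The system (2.3) has a bounded nonnegative solution. In case (F), it is the only bounded solution.*

*(iii) For every bounded nonnegative solution, there is a unique $\alpha\in\mathcal A_\rho$ for which (2.2) is a subgame-perfect closed-loop equilibrium. All agents hold the same position $\varphi^{\rm CL}$ and obtain a value $J^{\rm CL}>0$.*

From now on, "closed-loop equilibrium" refers to any of the equilibria in (iii). They include the equilibrium of MMN (Remark 6.1). We make no claims about nonlinear or history-dependent equilibria.

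## 3 Main Results

Our first result compares the two equilibria without any smallness assumption.

**Theorem 3.1 (Universal Bounds).** *For every market of type (F) or (R), every signal and every $N\ge2$,*
$$
\frac{\pi^2}{(22+\log N)^2}\le\frac{J^{\rm CL}}{J^{\rm OL}}\le\frac43-\frac1{N+3}, \tag{3.1}
$$
*and*
$$
\|\dot\varphi^{\rm CL}-\dot\varphi^{\rm OL}\|\le N^{-1/2}\|\dot\varphi^{\rm OL}\|. \tag{3.2}
$$

Let $\underline R_N$ and $\overline R_N$ be the infimum and supremum of $J^{\rm CL}/J^{\rm OL}$ over all markets, signals and closed-loop equilibria.

**Theorem 3.2 (Sharpness).** *We have $\underline R_N<1<\overline R_N$ for every $N\ge2$. As $N\to\infty$,*
$$
\overline R_N\to\frac43,\qquad \underline R_N=\frac{\pi^2}{\log^2N}\Big(1+O\Big(\frac1{\log N}\Big)\Big).
$$

The lower-order constants $22$ and $1/(N+3)$ in (3.1) have not been optimized.

## 4 Comparison in Benchmark Markets

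Theorem 3.2 follows from Theorem 3.1 and the two propositions in this section.

### 4.1 Constant Coefficients

In the market of MMN, the ranking they observe holds for all parameters and all signals.

**Proposition 4.1.** *Let $T=\infty$, let $\lambda,\gamma,\rho$ be positive constants, and take a constant nonnegative solution of (2.3).*

*(i) $J^{\rm CL}>J^{\rm OL}$ for every signal and every $N\ge2$.*

*(ii) Let $d\mu_t=-\beta\mu_tdt+\sigma dW_t$, with $\beta>-\rho/2$ and constant $\mu_0$. Let $k>0$ solve $2k^2+\rho k=\gamma/\lambda$. With all these parameters fixed,*
$$
\lim_{N\to\infty}\frac{J^{\rm CL}}{J^{\rm OL}}=1+\frac{\rho k}{\rho(\rho+\beta)+\gamma/\lambda}. \tag{4.1}
$$

For $\gamma/\lambda=\rho^2$ we have $k=\rho/2$, so (4.1) tends to $4/3$ as $\beta\downarrow-\rho/2$. For mean-reverting signals ($\beta>0$), the supremum of (4.1) is $(6+2\sqrt2)/7\approx1.26$. Here $\lambda$ is fixed as agents enter, whereas the many-player experiments of MMN replace $\lambda$ by $\lambda/N$.

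### 4.2 A Terminal Inventory Penalty

A deadline can reverse the ranking.

**Proposition 4.2.** *Let $T=1$ and $\rho=\gamma=0$, and let $\lambda,\Gamma$ be positive constants.*

*(i) For every $N\ge2$, there is a smooth deterministic signal for which $J^{\rm CL}<J^{\rm OL}$.*

*(ii) For $\lambda=1/N$ and $\Gamma=1/2$, the infimum of $J^{\rm CL}/J^{\rm OL}$ over smooth deterministic signals is*
$$
\frac{\pi^2}{\log^2N}\Big(1+O\Big(\frac1{\log N}\Big)\Big).
$$

Part (ii) uses the mean-field scaling of MMN. Even in that scaling, the open-loop value is not a uniformly accurate approximation in relative terms.

### 4.3 Central Planner

The open-loop approximation does survive if errors are measured against the cooperative value
$$
\bar J=\sup_z\big\{\mathbb I[\mu z]-\tfrac12\|z\|_\gamma^2-N\|\dot z\|^2\big\}.
$$
In Section 6.3 we show that, in every market,
$$
|J^{\rm CL}-J^{\rm OL}|\le5N^{-1/2}\bar J. \tag{4.2}
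$$
For large $N$, the ratio in (3.1) can therefore be far from one only when competition has dissipated most of the cooperative value. The choice of equilibrium concept then determines how much of the remainder the agents keep.

## 5 Heuristics for the Bounds

This section is informal and is not used in the proofs.

Under (2.2), the rivals of an agent with an unusually long position buy more. This raises her costs while she builds the position, and lowers them while she unwinds it. The first effect softens competition and the second intensifies it.

For large $N$, both equilibria involve nearly the same position $z$. When $M\ll K$, one finds $J^{\rm CL}\approx\|\dot z+Kz\|^2$ and $\mathcal D(\lambda K)\approx\gamma-2\lambda K^2$. Integration by parts then suggests
$$
\frac{J^{\rm CL}}{J^{\rm OL}}\approx\frac{\|\dot z+Kz\|^2}{\|\dot z\|^2+\langle\dot z,Kz\rangle+\|Kz\|^2}.
$$
This quotient is largest, with value $4/3$, when $\dot z=Kz$. It vanishes when $\dot z=-Kz$.

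Near a deadline, $K\approx1/(2s)$, where $s$ is the remaining time. Up to a boundary term, the numerator becomes $\int(\dot z^2-z^2/(4s^2))\,ds$. This is the deficit in Hardy's inequality with its optimal constant.

The regime $M\ll K$ lasts only while $s$ varies by a factor $N$. In the variable $\log s$, we thus face an eigenvalue problem on an interval of length $\log N$ with one fixed end and one free end. Its lowest eigenvalue produces $\pi^2/\log^2N$.

## 6 Proofs

### 6.1 Preliminaries and Proof of Proposition 2.1

Let $\mathcal H$ be the Hilbert space of positions $z=\int_0^\cdot\dot z_t\,dt$ with $\dot z\in\mathcal A_\rho$, normed by $\|\dot z\|$. Suppose $\dot z+Cz=w$ and $z_0=0$, with $C\ge0$ bounded. Then $|z_t|\le\int_0^t|w_s|\,ds$, and so
$$
\mathbb I[z^2]\le c\,\mathbb I[w^2], \tag{6.1}
$$
with $c=T^2$ in case (F) and $c=4/\rho^2$ in case (R). It follows that all forms and operators below are bounded.

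We repeatedly integrate by parts (Lemma A.1). If $\mathcal DY\ge F$ and $z\in\mathcal H$, then
$$
2\,\mathbb I[Yz\dot z]\ge\mathbb I[Fz^2]+\mathbb E[e^{-\rho T}Y_Tz_T^2], \tag{6.2}
$$
with equality if $\mathcal DY=F$.

Proposition 2.1(ii) is proved in the appendix. Fix a bounded nonnegative solution of (2.3). By definition,
$$
0\le b\le M\le K\le(N+1)M,\qquad 0\le p+q\le\lambda M.
$$
Adding the equations in (2.3) and using $Mp=b(p+q+r)$ gives
$$
\mathcal D(\lambda M)=\frac{\gamma-nb(p+q)}{N+1}-\lambda M^2. \tag{6.3}
$$
Since $\lambda K=\lambda M+Np$, we also obtain
$$
\mathcal D(\lambda K)=\gamma+b(p+q)-\lambda K^2-\lambda(K-M)^2. \tag{6.4}
$$

**Responses to a deviation.** Suppose one agent changes her position by $z\in\mathcal H$ while the others follow (2.2). Each rival's position then changes by the solution $y\in\mathcal H$ of
$$
\dot y=bz-(M+b)y. \tag{6.5}
$$
Put $X=z+ny$ and $g=z-y$, and define
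$$
Uz=\dot X,\qquad Vz=\dot z+(M+nb)z-nby=\dot X+MX=\dot g+Kg. \tag{6.6}
$$
Thus $Uz$ is the change in total order flow. Given $v\in\mathcal A_\rho$, we can solve $\dot X+MX=v=\dot g+Kg$ and recover $z=(X+ng)/N$. Hence $V:\mathcal H\to\mathcal A_\rho$ is an isomorphism.

*Proof of Proposition 2.1(i).* The objective (2.1) is strictly concave in $\dot\varphi^i$. Equilibria are therefore characterized by
$$
\mathbb I[\mu z]=\langle\varphi^i,z\rangle_\gamma+\Big\langle\dot\varphi^i+\sum_j\dot\varphi^j,\dot z\Big\rangle\quad\text{for all }z\in\mathcal H\text{ and all }i.
$$
Subtracting the conditions for agents $i$ and $j$ and taking $z=\varphi^i-\varphi^j$ shows that all positions coincide. The common position $o=\varphi^{\rm OL}$ is the unique solution of
$$
\mathbb I[\mu z]=\langle o,z\rangle_\gamma+(N+1)\langle\dot o,\dot z\rangle,\qquad z\in\mathcal H. \tag{6.7}
$$
It is nonzero because $\mathcal H$ is dense in $\mathcal A_\rho$. Taking $z=o$ gives $J^{\rm OL}=\frac12\|o\|_\gamma^2+\|\dot o\|^2>0$. ∎

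*Proof of Proposition 2.1(iii).* Let agents $2,\dots,N$ follow (2.2), from arbitrary initial positions. For the moment, let $z$ be the position of agent 1 and $y$ the average position of the others. Then $\dot y=\alpha+bz-(M+b)y$.

We use $v=\dot z+(M+nb)z-nby$ as the control of agent 1. As above, it ranges over all of $\mathcal A_\rho$. She follows (2.2) exactly when $v=\alpha$.

Define $C_t(z,y)=\frac12a_tz^2+d_tzy-\frac12e_ty^2$, where
$$
a=\lambda(2M+nb),\qquad d=n\lambda(M-b),\qquad e=nq.
$$
These are constant linear combinations of $p,q,r$, with terminal value $(\Gamma,0,0)$. The system (2.3) is equivalent to
$$
\begin{aligned}
\mathcal Da&=\gamma-2\lambda(M+nb)^2+2db,\\
\mathcal Dd&=2n\lambda b(M+nb)-d(M+b)-eb,\\
\mathcal De&=2n^2\lambda b^2-2e(M+b).
\end{aligned}\tag{6.8}
$$
With $\mathcal D$ acting on the coefficients of $C$, expansion gives the pointwise identity
$$
\tfrac\gamma2z^2+\lambda\dot z(\dot z+n\dot y)+\dot z\,\partial_zC+\dot y\,\partial_yC-\mathcal DC=\lambda v^2+\alpha(n\lambda\dot z+dz-ey).
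$$
Integrating by parts, we obtain
$$
J^1=-\mathbb E[C_0(z_0,y_0)]+\mathbb I[\mu z-\alpha(n\lambda\dot z+dz-ey)]-\|v\|^2. \tag{6.9}
$$
For $\mu=\alpha=0$ and zero initial positions, this reads
$$
\tfrac12\|z\|_\gamma^2+\langle\dot z,Uz\rangle=\|Vz\|^2,\qquad z\in\mathcal H. \tag{6.10}
$$

Now start from zero positions. If everybody follows (2.2), all agents hold the position $x\in\mathcal H$ with $\dot x+Mx=\alpha$. By (6.10), a deviation to $x+z$ changes the payoff by
$$
\mathbb I[\mu z]-\langle x,z\rangle_\gamma-N\langle\dot x,\dot z\rangle-\langle\dot x,Uz\rangle-\|Vz\|^2.
$$
Hence (2.2) is an equilibrium if and only if
$$
\mathbb I[\mu z]=\langle x,z\rangle_\gamma+N\langle\dot x,\dot z\rangle+\langle\dot x,Uz\rangle,\qquad z\in\mathcal H. \tag{6.11}
$$
The right-hand side is a coercive bilinear form by (6.10). The Lax–Milgram theorem gives a unique solution $x=\varphi^{\rm CL}\ne0$, and hence a unique $\alpha$. Taking $z=x$ yields
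$$
J^{\rm CL}=\tfrac12\|x\|_\gamma^2+\langle\dot x,Ux\rangle=\|Vx\|^2>0. \tag{6.12}
$$

It remains to prove subgame perfection. By (6.9), $J^1$ equals a constant plus $L(v)-\|v\|^2$, where $L$ is linear and does not depend on the initial positions. Optimality of $v=\alpha$ from zero positions means that $L(v)=2\langle\alpha,v\rangle$. So $v=\alpha$ is optimal from all initial positions. In a game started at time $t$, the linear term is the restriction of $L$ to controls supported after $t$, and the same conclusion follows. ∎

**Remark 6.1.** With constant coefficients, (6.8) consists of the first three optimality equations in Section 5 of MMN. Their $b,\bar b,\bar c$ are our $e,b,M+nb$. Their solution has $\bar b>0$ and $d>0$, so that $p,M>0$. The last two equations of (2.3) then give $q,r\ge0$.

### 6.2 Two Estimates on the Rivals' Response

The first estimate says that a deviation is barely amplified in the total order flow. Set $\kappa=4N/(4N-1)\le8/7$.

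**Lemma 6.2.** *For all $z\in\mathcal H$, we have $\|Uz\|^2\le\kappa\|Vz\|^2$. Consequently, for all $w\in\mathcal A_\rho$,*
$$
\langle w,Uz\rangle\le\tfrac12\|z\|_\gamma^2+\tfrac\kappa4\|w+\dot z\|^2. \tag{6.13}
$$

*Proof.* With $X$ as in (6.6), put
$$
S=\frac{\|X\|_\gamma^2}{N+1},\qquad Q=\frac{\mathbb I[b(p+q)X^2]}{N+1}.
$$
Both are nonnegative. By (6.2) and (6.3), $2\langle MX,\dot X\rangle=S-nQ-\|MX\|^2$. Therefore
$$
\|Vz\|^2=\|\dot X\|^2+S-nQ.
$$
Next, apply (6.2) to $Y=p$. Since $Kp\ge b(p+q)+N\lambda b^2$, we get
$$
2\langle bX,\dot X\rangle=S+2Q-2\,\mathbb I[KpX^2]\le S-2NQ-2N\|bX\|^2.
$$
It follows that
$$
0\le\|\dot X+2NbX\|^2\le\|\dot X\|^2+2NS-4N^2Q.
$$
Thus $nQ\le\|\dot X\|^2/(4N)+S/2$, and $\|Vz\|^2\ge\|\dot X\|^2/\kappa$.

Finally,
$$
\langle w+\dot z,Uz\rangle\le\tfrac\kappa4\|w+\dot z\|^2+\tfrac1\kappa\|Uz\|^2\le\tfrac\kappa4\|w+\dot z\|^2+\|Vz\|^2.
$$
Together with (6.10), this gives (6.13). ∎

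The second estimate is a Hardy inequality that holds uniformly over markets. Set $\omega=\pi/(12+\log(N+1))$.

**Lemma 6.3.** *For all $g\in\mathcal H$, we have $\|\dot g+Kg\|\ge\omega\|Kg\|$.*

*Proof.* *Step 1: an auxiliary function.* For $-\log(N+1)\le\ell\le0$, let
$$
\psi(\ell)=\omega\tan\Big(\arctan\frac1{3\omega}+\frac{\omega\ell}2\Big).
$$
At the left endpoint, the argument of the tangent equals $6\omega-\arctan(3\omega)\ge3\omega$. Hence $3\omega^2\le\psi\le\psi(0)=1/3$. Moreover,
$$
2\psi'=\omega^2+\psi^2,\qquad 0\le3\psi'\le\psi,\qquad \psi''=\psi\psi'\le\psi'. \tag{6.14}
$$
On the cone $\mathcal C=\{(m,k):0\le m\le k\le(N+1)m\}$, define $\Phi(m,k)=k\psi(\log(m/k))$ and $\Phi(0,0)=0$. The last relation in (6.14) shows that $u\mapsto\psi(\log u)$ is concave. So $\Phi$ is concave and positively homogeneous, with
$$
\partial_m\Phi=\psi'k/m\ge0,\qquad\partial_k\Phi=\psi-\psi'\ge2\psi'.
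$$

*Step 2: a drift estimate.* The process $Y=(\lambda M,\lambda K)$ takes values in $\mathcal C$. From (6.3), (6.4) and $b(p+q)\le\lambda M^2$, its drifts satisfy
$$
\begin{aligned}
\mathcal D(\lambda M)+2K\lambda M&\ge2\lambda M(K-M),\\
\mathcal D(\lambda K)+2K\lambda K&\ge\lambda M(2K-M)\ge\lambda MK.
\end{aligned}
$$
From now on, evaluate $\psi$ and $\psi'$ at $\log(M/K)$, with the convention $0/0=1$. Euler's identity $\Phi(Y)=\nabla\Phi(Y)\cdot Y$ gives
$$
\nabla\Phi(Y)\cdot\mathcal DY+2K\Phi(Y)\ge2\psi'\lambda K(K-M)+2\psi'\lambda MK=2\psi'\lambda K^2.
$$
Since $\Phi$ is concave and $\Phi(Y)=\lambda K\psi$, Lemma A.2 yields $\mathcal D(\lambda K\psi)\ge2(\psi'-\psi)\lambda K^2$.

*Step 3: conclusion.* Put $v=\dot g+Kg$. By (6.2) and $\psi\geq0$,
$$
\mathbb I[2\psi'\lambda K^2g^2]\le2\langle\psi Kg,v\rangle\le\|v\|^2+\|\psi Kg\|^2.
$$
The claim now follows from $2\psi'-\psi^2=\omega^2$. ∎

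### 6.3 Proof of Theorem 3.1

Write $x=\varphi^{\rm CL}$, $o=\varphi^{\rm OL}$ and $\delta=o-x$. Set
$$
G=\tfrac12\|o\|_\gamma^2,\qquad P=\|\dot o\|^2,\qquad\theta=\langle\dot o,\dot\delta\rangle,\qquad D=\theta+\tfrac12\|\delta\|_\gamma^2+N\|\dot\delta\|^2.
$$
Then $J^{\rm OL}=G+P$ and $D\ge\theta$. Equating (6.7) and (6.11) eliminates the signal:
$$
\langle x,z\rangle_\gamma+\langle\dot x,Uz\rangle=\langle o,z\rangle_\gamma+\langle\dot o+N\dot\delta,\dot z\rangle,\qquad z\in\mathcal H. \tag{6.15}
$$
For $z=x$, this gives
$$
J^{\rm CL}-J^{\rm OL}=N\theta-D\le nD. \tag{6.16}
$$
For $z=o$, it gives
$$
\langle x,o\rangle_\gamma+\langle\dot x,Uo\rangle=2G+P+N\theta=J^{\rm CL}+G+D.
$$
Now apply (6.13) with $w=\dot x$ and $z=\tau o-x$. Using (6.12), we obtain
$$
\tau\,(J^{\rm CL}+G+D)\le J^{\rm CL}+\tau^2\big(G+\tfrac\kappa4P\big),\qquad\tau\in\mathbb R. \tag{6.17}
$$
The three assertions correspond to three choices of $\tau$.

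**Trading rates.** For $\tau=1$, we get $D\le\kappa P/4\le2P/7$. Thus $h=\|\dot\delta\|/\sqrt P$ satisfies $h(Nh-1)\le2/7$. If $h>N^{-1/2}$, then $h(Nh-1)>1-N^{-1/2}>2/7$, a contradiction. This proves (3.2).

**Upper bound.** For $\tau=4/3$, we get
$$
\tfrac14J^{\rm CL}+D\le\tfrac13G+\tfrac\kappa3P\le\tfrac\kappa3J^{\rm OL}.
$$
Combine this with (6.16) and $4n\kappa\le4n+1$:
$$
\frac{J^{\rm CL}}{J^{\rm OL}}\le\frac{1+n\kappa/3}{1+n/4}\le\frac{4n+13}{3n+12}=\frac43-\frac1{N+3}.
$$

**Lower bound.** For $\tau=(J^{\rm CL}/J^{\rm OL})^{1/2}$, we get $G+D\le2(J^{\rm CL}J^{\rm OL})^{1/2}$. On the other hand,
$$
J^{\rm OL}=G+\theta+\langle\dot o,\dot x\rangle\le G+D+\sqrt{J^{\rm OL}}\,\|\dot x\|.
$$
Therefore $\sqrt{J^{\rm OL}}\le2\sqrt{J^{\rm CL}}+\|\dot x\|$.

Decompose $x=(X+ng)/N$ as in (6.6), and recall that $\|Vx\|^2=J^{\rm CL}$. Lemmas 6.2 and 6.3 give
$$
\|\dot X\|\le\sqrt{\kappa J^{\rm CL}},\qquad\|\dot g\|\le\|Vx\|+\|Kg\|\le(1+1/\omega)\sqrt{J^{\rm CL}}.
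$$
Since $\sqrt\kappa\le1+1/\omega$, it follows that $\|\dot x\|\le(1+1/\omega)\sqrt{J^{\rm CL}}$. Hence
$$
\sqrt{J^{\rm OL}/J^{\rm CL}}\le3+\frac1\omega=\frac{3\pi+12+\log(N+1)}\pi\le\frac{22+\log N}\pi.\qquad∎
$$

*Proof of (4.2).* By (3.2), $|\theta|\le N^{-1/2}P$. Together with (6.16) and $\theta\le D\le2P/7$, this gives $|J^{\rm CL}-J^{\rm OL}|\le(\sqrt N+2/7)P$. Taking $z=o/2$ in the definition of $\bar J$ and using (6.7) shows that $\bar J\ge(N+2)P/4$. ∎

### 6.4 Proof of Proposition 4.1

Let $\mathcal E(u,z)=\langle u,z\rangle_\gamma+(N+1)\langle\dot u,\dot z\rangle$. With $y$ the response (6.5) to $z$, equations (6.15) and (6.16) can be rewritten, in any market, as
$$
\mathcal E(\delta,z)=n\langle\dot x,\dot y\rangle,\qquad J^{\rm CL}-J^{\rm OL}=n\langle\dot x,\dot\delta\rangle-\tfrac12\|\delta\|_\gamma^2-\|\dot\delta\|^2. \tag{6.18}
$$

(i) As $\gamma>0$, the first equation in (2.3) forces $b>0$. Consider any $y\in\mathcal H$ with $\dot y\in\mathcal H$. It is the response to $z=(\dot y+(M+b)y)/b\in\mathcal H$. Applying (6.2) with constant $Y$ to $y$ and to $\dot y$ gives $\mathcal E(y,\dot y)=\frac\rho2\mathcal E(y,y)\ge0$.

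Choose $y$ to solve $\varepsilon\dot y+y=\delta$ with $y_0=0$, so that $\dot y=(\delta-y)/\varepsilon\in\mathcal H$. Then
$$
n\langle\dot x,\dot y\rangle=\frac1b\,\mathcal E\big(y+\varepsilon\dot y,\ \dot y+(M+b)y\big)\ge\mathcal E(y,y).
$$
Here $\dot y$ is the convolution of $\dot\delta$ with $\varepsilon^{-1}e^{-t/\varepsilon}$, so $y\to\delta$ in $\mathcal H$ as $\varepsilon\downarrow0$. Thus $n\langle\dot x,\dot\delta\rangle\ge\mathcal E(\delta,\delta)$. By (6.18),
$$
J^{\rm CL}-J^{\rm OL}\ge\tfrac12\mathcal E(\delta,\delta).
$$
If $\delta=0$, then (6.18) gives $\langle\dot x,\dot y\rangle=0$ whenever $y,\dot y\in\mathcal H$. Such $y$ are dense in $\mathcal H$, so $x=0$. This contradicts (6.12), and the inequality is strict.

(ii) By (6.3), $b\le M\le\gamma/((N+1)\rho\lambda)\to0$, and so $K$ stays bounded. Equation (6.4) then shows that $K\to k$. By (6.1), the map $z\mapsto y$ has norm $O(b)$. Since $M+nb=K-b$, the operator $V$ converges in norm to $z\mapsto\dot z+kz$.

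Define $\xi\in\mathcal H$ by $\lambda\dot\xi=\mu/(\rho+\beta)$. By Fubini's theorem, $\langle\dot\xi,\dot z\rangle=\mathbb I[\mu z]$ for all $z\in\mathcal H$. Equation (6.7) gives $(N+1)o\to\xi$ in $\mathcal H$, and (3.2) gives $(N+1)x\to\xi$.

Using $2\langle\xi,\dot\xi\rangle=\rho\|\xi\|^2$ and $k^2+\rho k/2=\gamma/(2\lambda)$, we find
$$
\frac{J^{\rm CL}}{J^{\rm OL}}\to\frac{\|\dot\xi+k\xi\|^2}{\|\dot\xi\|^2+\frac\gamma{2\lambda}\|\xi\|^2}=1+\frac{\rho k\|\xi\|^2}{2\|\dot\xi\|^2+\frac\gamma\lambda\|\xi\|^2}.
$$
Finally, $2\|\dot\xi\|^2=2\,\mathbb I[\mu\xi]=2(\rho+\beta)\langle\dot\xi,\xi\rangle=\rho(\rho+\beta)\|\xi\|^2$. This gives (4.1). ∎

### 6.5 Proof of Proposition 4.2

Here (2.3) is an ordinary differential equation, so its solution is deterministic and smooth.

We first show that it suffices to prescribe $x$ instead of the signal. Let $\mathcal H_0$ be the deterministic elements of $\mathcal H$. For $x\in\mathcal H_0$, the right-hand side of (6.11) depends on $z$ only through $\mathbb Ez$. By Lax–Milgram, it defines an isomorphism from $\mathcal H_0$ onto its dual, in which smooth signals are dense. The closed-loop positions generated by smooth deterministic signals are therefore dense in $\mathcal H_0$.

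Moreover, (6.15) determines $o$, and hence both values, continuously in terms of $x$. We may thus choose any nonzero $x\in\mathcal H_0$. The relations (3.2), (6.12) and (6.18) remain valid by continuity.

(i) Take a smooth $x\ne0$ supported in $(1-\varepsilon,1)$, and let $y$ be the response to $x$. Since $\gamma=0$ and $x_1=0$, we have $\langle\delta,x\rangle_\gamma=0$. So (6.18) with $z=x$ gives
$$
J^{\rm CL}-J^{\rm OL}\le n\langle\dot x,\dot\delta\rangle=\frac{n^2}{N+1}\langle\dot x,\dot y\rangle.
$$
With $B=M+b$, integration by parts in (6.5) yields
$$
\int_0^1\dot x\dot y\,dt=\int_0^1\Big[\big(Bb-\tfrac12\dot b\big)x^2+(\dot B-B^2)xy\Big]dt.
$$
At $t=1$, we have $M=b>0$ and $q=0$. By (2.3), the coefficient of $x^2$ at that time is
$$
b^2\Big(\frac1{N+1}-n\Big)<0.
$$
Also $\int y^2dt=O(\varepsilon^2)\int x^2dt$. The integral is therefore negative for small $\varepsilon$.

(ii) The lower bound is contained in (3.1). For the upper bound, let $s=1+1/N-t$. At $s=1/N$, we have $K=N/2$ and $M\le1/2$. By (6.3), $M$ is nonincreasing in $s$. By (6.4) and $0\le b(p+q)\le\lambda M^2$,
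$$
-2K^2\le\frac{dK}{ds}\le-2K(K-M).
$$
The first inequality gives $K\ge1/(2s)$, and hence $M/K\le s$. The second then gives $\frac d{ds}K^{-1}\ge2-2s$, and hence $K^{-1}\ge2s-s^2$. Consequently,
$$
0\le K-\frac1{2s}\le\frac12\qquad\text{for }\frac1N\le s\le1. \tag{6.19}
$$

Put $\Lambda=\log N$, $\eta=\pi/(2\Lambda)$ and $\ell=-\log s$. Define $g=0$ for $s\ge1$, and
$$
g=e^{-\ell/2}\sin(\eta\ell)\qquad\text{for }0\le\ell\le\Lambda.
$$
Let $v=\dot g+Kg$ and $x=V^{-1}v$. On $0\le\ell\le\Lambda$, we have $dt=e^{-\ell}d\ell$ and
$$
\dot g=e^{\ell/2}\big(\eta\cos(\eta\ell)-\tfrac12\sin(\eta\ell)\big),\qquad v=e^{\ell/2}\big(\eta\cos(\eta\ell)+\zeta(\ell)\big).
$$
By (6.19), $0\le\zeta(\ell)\le\frac12\eta\ell e^{-\ell}$. Integration gives
$$
\|v\|^2=\lambda\eta^2\big(\Lambda/2+O(1)\big),\qquad\|\dot g\|^2=\lambda\big(\Lambda/8+O(1)\big).
$$
Since $x=(X+ng)/N$, Lemma 6.2 shows that
$$
\|\dot x\|\ge\frac nN\|\dot g\|-\frac{\sqrt\kappa}N\|v\|=\big(1-O(1/N)\big)\|\dot g\|.
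$$
By (3.2), $J^{\rm OL}\ge\|\dot o\|^2\ge(1+N^{-1/2})^{-2}\|\dot x\|^2$. As $J^{\rm CL}=\|v\|^2$, we conclude that
$$
\frac{J^{\rm CL}}{J^{\rm OL}}\le4\eta^2\big(1+O(1/\Lambda)\big)=\frac{\pi^2}{\log^2N}\Big(1+O\Big(\frac1{\log N}\Big)\Big).\qquad∎
$$

*Proof of Theorem 3.2.* Propositions 4.1(i) and 4.2(i) give $\underline R_N<1<\overline R_N$. The limit of $\overline R_N$ follows from (3.1) and (4.1), with $\gamma/\lambda=\rho^2$ and $\beta\downarrow-\rho/2$. The expansion of $\underline R_N$ follows from (3.1) and Proposition 4.2(ii). ∎

## A Technical Proofs

### A.1 Proof of Proposition 2.1(ii)

Two properties of the right-hand side of (2.3) on $[0,\infty)^3$ are used. Each component is nonnegative when the corresponding unknown vanishes. By (6.3), the three components add up to at most $\gamma/(N+1)$.

*Case (F).* Let $c_0=1+T\sup\gamma+\sup\Gamma$. On the right-hand side of (2.3), replace each unknown by its projection onto $[0,c_0]$. The resulting driver $F$ is bounded and Lipschitz. Picard iteration gives a bounded càdlàg solution of
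$$
Y_t=\mathbb E\Big[e^{-\rho(T-t)}Y_T+\int_t^Te^{-\rho(s-t)}F(s,Y_s)\,ds\,\Big|\,\mathcal F_t\Big].
$$
Fix a component $Y^j$ and a time $t$. Let $\tau$ be the first time after $t$ at which $Y^j\ge0$. Then $\tau\le T$, $Y^j_\tau\ge0$, and $F^j\ge0$ on $[t,\tau)$. Optional stopping gives $Y^j_t\ge0$.

The bound on the sum of the drivers gives $p+q+r\le c_0$, so the truncation is inactive. Any two bounded solutions solve a common Lipschitz equation and therefore coincide.

*Case (R).* We look for a solution $Y_t=y(\iota_t)$, where $\iota$ is the Markov chain. Let $\mathcal Q$ be its generator and $F$ the untruncated driver. By Dynkin's formula, it suffices to find a zero of the vector field $y\mapsto F(y)-\rho y+\mathcal Qy$.

Consider the compact convex set on which, in every regime,
$$
p,q,r\ge0,\qquad p+q+r\le\frac{1+\max\gamma}{(N+1)\rho}.
$$
By the two properties above, the vector field points weakly inward on every face of this set. Brouwer's theorem provides a zero. ∎

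### A.2 Two Consequences of Itô's Formula

**Lemma A.1.** *If $\mathcal DY\ge F$ and $z\in\mathcal H$, then (6.2) holds, with equality if $\mathcal DY=F$.*

*Proof.* Let $Z_t=e^{-\rho t}Y_t+\int_0^te^{-\rho s}F_s\,ds$. The product rule gives
$$
d(e^{-\rho t}Y_tz_t^2)=e^{-\rho t}(2Y_tz_t\dot z_t-F_tz_t^2)\,dt+z_t^2\,dZ_t.
$$
The last term defines a local supermartingale. On bounded intervals it is dominated by an integrable random variable, because all the other terms are. So it is a supermartingale, and a martingale if $Z$ is. Now take expectations. In case (R), pass to the limit along times at which $e^{-\rho t}\mathbb E[z_t^2]\to0$. Such times exist because $z\in\mathcal A_\rho$. ∎

The same computation, polarized and with an initial term, justifies (6.9).

**Lemma A.2.** *Let $\Phi$ and $Y$ be as in the proof of Lemma 6.3, and set $\nabla\Phi(0,0)=\nabla\Phi(1,1)$. Then $\mathcal D\Phi(Y)\ge\nabla\Phi(Y)\cdot\mathcal DY$.*

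*Proof.* The process $Y^\varepsilon_t=e^{-\rho t}Y_t+(\varepsilon,\varepsilon)$ stays in a compact convex subset of $\mathcal C\setminus\{0\}$, near which $\Phi$ is smooth. By concavity, the second-order and jump terms in Itô's formula for $\Phi(Y^\varepsilon)$ are nonincreasing. Hence
$$
\Phi(Y^\varepsilon_t)+\int_0^te^{-\rho s}\,\nabla\Phi(Y^\varepsilon_s)\cdot\mathcal DY_s\,ds
$$
is a local supermartingale. It is bounded on bounded intervals, so it is a supermartingale. The gradient $\nabla\Phi$ is bounded and homogeneous of degree zero. Letting $\varepsilon\downarrow0$ and using dominated convergence proves the claim. ∎
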